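# Quantile Regression with Censored Selection and an Unknown Radially Symmetric Copula: Identification at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile selection estimators recover the distribution of a latent outcome by placing the copula of the outcome and selection errors in a parametric family. This paper replaces the family with radial symmetry, a property shared by the Gaussian, Frank and Student copulas. The latent variables are continuous, and the copula has a positive continuous density that is otherwise unknown. With censored selection, the latent distribution in a covariate cell is identified if and only if the participation rate is at least one half. The solution has a closed form and needs neither an instrument nor symmetric marginals. Below one half, symmetry does not tighten the pointwise worst-case bounds. We also give a necessary and sufficient condition for binary and bracketed selection, which extends to treatment effects.

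We then estimate the sparse linear model of Zhang, Chen and Feng (2025) without a parametric copula. We assume smoothness and design conditions, with participation bounded away from zero everywhere and above one half on a nondegenerate subpopulation. Away from the tails, the coefficients converge at the rate $\sqrt{s\log(pn)/n}$. If $s\log(pn)\log n=o(\sqrt n)$, the estimated latent distribution function and quantiles are root-$n$ asymptotically normal there.

**Keywords:** selection, quantile regression, radial symmetry, identification, high-dimensional model

**JEL Codes:** C14, C21, C34

# 1 Introduction

Wages are recorded only for people who work, while questions about inequality and the gender gap often concern the wages offered to everyone. Arellano and Bonhomme (2017) recover the distribution of offers by modelling the copula of the wage rank and the participation rank. When hours of work are recorded, Chen et al. (2024) do so without an instrument. Zhang, Chen and Feng (2025), henceforth ZCF, extend this approach to many controls.

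These estimators all take the copula from a parametric family, and that family determines what is concluded about non-workers. ZCF try the Gaussian and Frank families and report nearly the same results. This raises the question of how much of the parametric structure is needed.

Both families are *radially symmetric*: the ranks $(U,V)$ have the same law as $(1-U,1-V)$. We show that this property can replace the parametric family. Suppose that 80% of a population works, and divide the population by desired hours into the bottom 20%, the middle 60% and the top 20%. The middle group is its own mirror image. Its $\tau$ and $1-\tau$ wage quantiles therefore hold opposite ranks in the latent distribution, however skewed that distribution is. This reveals the nonlinear map that sends each wage to the wage of opposite rank. Applying the map to the wages of the top group gives the offer distribution of the bottom group, who do not work.

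We develop this observation into three results.

First, we characterize identification for any set of selection thresholds that the data reveal (Theorem 2.2). The latent distribution is identified exactly when this set contains two distinct points $v$ and $1-v$, or accumulates at one half. Identification at infinity is the special case $\{0,1\}$. With censored selection, the condition says that participation is at least one half. In the linear model of ZCF, only the highest participation rate across covariate values has to reach one half.

Second, we estimate that linear model with many controls and an unknown radially symmetric copula. Under sparsity, smoothness and participation conditions, we obtain the usual sparse rate for the coefficients and root-$n$ inference on the latent distribution of the whole population, away from its tails (Theorems 3.1 and 3.2). The population may include covariate values where few people work. No lower bound on the nonzero coefficients is needed.

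Third, if participation is uniformly above one half, linearity can be dropped and the copula may vary freely with the covariates. Under smoothness conditions, first-stage learners that converge faster than $n^{-1/4}$ then give root-$n$ estimation. The estimator is efficient in the model that imposes only the part of the symmetry it uses (Theorem 3.3).

Radial symmetry is a substantive restriction. For example, it excludes the Clayton and Gumbel copulas, except at independence. Remark 2.1 gives a testable implication and a sensitivity analysis.

### 1.1 Literature review

Without restrictions on selection, the latent distribution is only bounded (Manski (1994)). Blundell et al. (2007) tighten the bounds, and Korobka and Semenova (2026) estimate them with many controls. Nonparametric point identification has typically required participation to approach one (Heckman (1990), Fernández-Val, van Vuuren and Vella (2024)) or analytic extrapolation (Arellano and Bonhomme (2017)). D'Haultfœuille, Maurel and Zhang (2018) restrict selection at extreme outcomes. Fernández-Val and Hong (2026) treat censored selection using an instrument excluded from both the outcome and the local dependence parameter. They also discuss related work that trades the first exclusion for a stronger form of the second. Our argument works within a single covariate cell.

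The closest ideas come from work on symmetric errors. Symmetric trimming is due to Powell (1986), and Honoré, Kyriazidou and Udry (1997) apply it to censored selection. Our middle group is a rank version of their trimmed sample. Chen and Zhou (2010) use joint symmetry to estimate binary selection models without exclusion restrictions. Angrist (2004) shows that symmetric errors and propensity scores summing to one make the local and population average treatment effects equal.

Those papers assume that additive errors are symmetric, so the reflection of the outcome is linear. Here the reflection is an unknown function, and recovering it identifies an arbitrarily skewed distribution. Transporting one group's outcomes through a quantile map learned from another group follows Athey and Imbens (2006).

For estimation we use the sequential method of Chen (2018), penalized quantile regression (Belloni and Chernozhukov (2011)), and cross-fitted orthogonal scores (Chernozhukov et al. (2018)). We take from ZCF the observation that quantile regression on a sample defined by hours ranks recovers the latent coefficients at relabelled indices. We do not use their theorems.

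### 1.2 Plan of this paper

Section 2 establishes identification and defines the estimators. Section 3 gives their large sample properties. Longer proofs are in the appendices. The paper is theoretical and reports no simulations or empirical estimates.

### 1.3 Notation

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for vector norms, and $\|\cdot\|_{P,k}$ for the $L^k(P)$ norm. The check function is $\rho_\tau(t)=t(\tau-1\{t<0\})$, and $\mathbb E_n$ is a sample average. The symbol $\lesssim$ hides constants that depend only on the bounds in the assumptions and on fixed tuning constants. Expectations of estimated functions hold the training data fixed.

# 2 The estimator

### 2.1 Censored selection with a symmetric copula

We observe $(Y_1,Y_2,X)$ generated by
$$
\begin{aligned}
&Y_1^*=Q(U|X),\qquad Y_2^*=q(V|X),\\
&Y_2=\max\{Y_2^*,0\},\qquad D=1\{Y_2>0\},\qquad Y_1=DY_1^* .
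\end{aligned}\tag{2.1}
$$

**Assumption 1.** *For each $x$, the functions $Q(\cdot|x)$ and $q(\cdot|x)$ are continuous and strictly increasing on $(0,1)$. Given $X=x$, the pair $(U,V)$ has a positive continuous density $c_x$ on $(0,1)^2$. Every section $c_x(u,\cdot)$ and $c_x(\cdot,v)$ integrates to one.*

**Assumption 2.** *For all $x,u,v$, we have $c_x(u,v)=c_x(1-u,1-v)$.*

The *linear model* of ZCF is the case
$$
Q(u|x)=x'\beta_0(u),\qquad q(v|x)=x'\gamma_0(v),\qquad c_x=c. \tag{2.2}
$$
We impose (2.2) only where stated.

Let $F(\cdot|x)$ be the distribution function of $Y_1^*$ given $X=x$, and let $\pi(x)=P(D=0|X=x)$. For $v\ge\pi(x)$ the event $\{V>v\}$ is observed, because it says that hours exceed their conditional $v$-quantile. For $a\in(0,1/2)$, put
$$
I_1=1\{V>a\},\qquad I_2=1\{V>1-a\},\qquad B=I_1-I_2 .
$$
We call $\{I_1=0\}$, $\{B=1\}$ and $\{I_2=1\}$ the bottom, middle and top groups.

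**Theorem 2.1** (Reflection formula). *Let Assumptions 1 and 2 hold, with $\pi(x)\le a$ and $0<F(y|x)<1$. The equation*
$$
E[B\,1\{Y_1>r\}\mid X=x]=E[B\,1\{Y_1\le y\}\mid X=x] \tag{2.3}
$$
*has the unique solution $r=Q(1-F(y|x)\,|\,x)$. At this solution,*
$$
F(y|x)=E\big[I_1 1\{Y_1\le y\}+I_2 1\{Y_1>r\}\mid X=x\big]. \tag{2.4}
$$

*Proof.* Condition on $X=x$. Assumption 2 gives the mirror condition
$$
P(U\le u,\,V\le a)=P(U>1-u,\,V>1-a)\quad\text{for all }u. \tag{2.5}
$$
Let $k_2(u)=P(V>1-a\mid U=u)$. By (2.5), $P(V\le a\mid U=u)=k_2(1-u)$. Hence
$$
m(u):=P(B=1\mid U=u)=1-k_2(u)-k_2(1-u), \tag{2.6}
$$
which is positive and symmetric about $1/2$. Equation (2.3) reads $\int_{F(r)}^1m=\int_0^{F(y)}m$, so it holds exactly when $F(r)=1-F(y)$. The second term in (2.4) then equals $P(Y_1^*\le y,V\le a)$ by (2.5). □

*Remark* 2.1. Assumption 2 is refutable. Given $X$ and $B=1$, it requires the observable pairs $(Y_1,V)$ and $(r(Y_1),1-V)$ to have the same law.

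The formula itself uses only (2.5). Suppose the left side of (2.5) exceeds the right side by $e(u)$, with $|e|\le\varepsilon$. Then
$$
P(U\le u,B=1)-P(U>1-u,B=1)=-e(u)-e(1-u).
$$
Thus the true $r$ satisfies (2.3) to within $2\varepsilon$ and (2.4) to within $\varepsilon$. This gives computable bounds under approximate symmetry.

### 2.2 The exact condition for identification

Fix $x$ and suppress it. Define
$$
K(u,v)=P(U\le u,V>v),\qquad S(y,v)=P(Y_1^*\le y,V>v)=K(F(y),v).
$$
A *design* is a closed set $\mathcal V\subset[0,1]$ containing $1$ and at least one other point. The data consist of $S(y,v)$ for all $y$ and all $v\in\mathcal V$. There are three main examples.

- Censored selection gives $\mathcal V=[\pi,1]$.
- Bracketed hours give a finite set, and heaping of hours removes intervals from $[\pi,1]$.
- Binary selection $D=1\{V>\pi(Z)\}$, with $Z$ independent of $(Y_1^*,V)$, gives the support of $\pi(Z)$ together with $1$.

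A quantity is *identified* if it is the same for all pairs $(Q,c)$ that satisfy Assumptions 1 and 2 and generate the data.

**Theorem 2.2** (Identification at one half). *Let Assumptions 1 and 2 hold, and consider the condition*
$$
\mathcal V\text{ contains both }v\text{ and }1-v\text{ for some }v\ne\tfrac12,\quad\text{or}\quad \tfrac12\text{ is an accumulation point of }\mathcal V. \tag{2.7}
$$

*(i) If (2.7) holds, then $F$ is identified.*

*(ii) If (2.7) fails, then no quantile $Q(u)$ with $u\in(0,1)$ is identified, and no value $F(y)\in(0,1)$ is identified.*

*(iii) If $\pi:=\min\mathcal V>1/2$ and $0<F(y)<1$, the identified set for $F(y)$ is the open interval $\big(S(y,\pi),\,S(y,\pi)+\pi\big)$.*

*Proof.* See Section A.1 in Appendix A. □

The endpoints in (iii) are Manski's worst-case bounds. With censored selection, the identified set therefore has length greater than one half when participation is just below 50%. It collapses to a point at 50%.

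When the copula does not depend on the covariates, the threshold has to be reached only somewhere.

**Corollary 2.1** (Linear model). *Let (2.2) and Assumptions 1 and 2 hold, and let $E[DXX']$ be finite and nonsingular. Within this model, $\beta_0(\cdot)$ is identified if and only if*
$$
\operatorname{ess\,sup}P(D=1\mid X)\ge 1/2 .
$$
*Otherwise no $\beta_0(u)$ is identified.*

**Corollary 2.2** (Treatment effects). *Let $D=1\{V>\pi(Z)\}$, where $Z$ is independent of $(Y(0),Y(1),V)$, and suppose $(Y(D),D,Z)$ is observed. Let each pair $(Y(d),V)$ satisfy Assumptions 1 and 2, with its own quantile function and copula. Suppose the support $\mathcal P$ of the propensity score lies in $(0,1)$. Then the laws of $Y(0)$ and $Y(1)$ are identified if and only if $\mathcal P$ satisfies (2.7).*

*Proof.* See Section A.2 in Appendix A for both corollaries. □

In particular, a relevant binary instrument with equal shares of always-takers and never-takers identifies every population quantile treatment effect under these assumptions. It also identifies the average treatment effect when the means exist.

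### 2.3 Many controls

We now take the linear model with $X\in\mathbb R^p$, where $p$ may exceed $n$. Define $u_\tau$ by $\int_0^{u_\tau}m=(1-2a)\tau$. The $\tau$-quantile of $Y_1^*$ in the middle group is $X'b_0(\tau)$, where $b_0(\tau)=\beta_0(u_\tau)$. By (2.5) and (2.6), $u_{1-\tau}=1-u_\tau$ and
$$
u_\tau=(1-2a)\tau+E\big[I_2\big(1\{Y_1^*\le X'b_0(\tau)\}+1\{Y_1^*>X'b_0(1-\tau)\}\big)\mid X\big]. \tag{2.8}
$$
The selection correction is therefore an average, and there is no copula parameter to search over.

Fix $\bar v\in[1-a,1)$ and $\varsigma>0$, and write $(v_0,v_1,v_2)=(\bar v,a,1-a)$. Take a fixed grid $\bar v=w_0>\dots>w_L=a$ containing $1-a$. Let $\mathcal T_n$ consist of $n+1$ equally spaced points from $\tau_0$ to $1-\tau_0$. Define the trimming function $\varpi(t)=\min\{1,(t/\varsigma-1)_+\}$, and let
$$
\mathrm{QR}(Y,W,\tau)\in\arg\min_b\ \mathbb E_n[W\rho_\tau(Y-X'b)]+A\sqrt{\log(pn)/n}\,\|b\|_1 .
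$$
Each regression in Step 1, and each of Steps 2–4, uses its own block of observations, of size proportional to $n$.

**Step 1: The hours equation.** Set $\hat\gamma(w_0)=\mathrm{QR}(Y_2,1,w_0)$ and
$$
\hat\gamma(w_l)=\mathrm{QR}\big(Y_2,\varpi(X'\hat\gamma(w_{l-1})),w_l\big),\qquad l=1,\dots,L.
$$
Define
$$
\hat q_0=(X'\hat\gamma(v_0))_+,\qquad \hat q_1=X'\hat\gamma(v_1),\qquad \hat q_2=\max\{\hat q_1,X'\hat\gamma(v_2)\}.
$$
Put $\hat\omega=\varpi(\hat q_1)$, $\hat I_j=1\{Y_2>\hat q_j\}$ and $\hat B=\hat I_1-\hat I_2$.

**Step 2: The middle group.** For $\tau\in\mathcal T_n$, set $\hat b(\tau)=\mathrm{QR}(Y_1,\hat\omega\hat B,\tau)$ and $\hat J_\tau=1\{Y_1\le X'\hat b(\tau)\}$.

**Step 3: Relabelling.** Write $\langle Z\rangle=\mathbb E_n[\hat\omega Z]/\mathbb E_n[\hat\omega]$, and compute
$$
\hat u_\tau=(1-2a)\tau+\big\langle\hat I_2(\hat J_\tau+1-\hat J_{1-\tau})\big\rangle .
$$
Set $\hat\beta(u)=\hat b(\tau)$ at a point $\tau\in\mathcal T_n$ that minimizes $|\hat u_\tau-u|$.

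For inference on $\theta(y)=P(Y_1^*\le y)$, we must remove the bias from penalization. Given cutoffs $(z,r,q_0,q_1,q_2)$, write $J=1\{Y_1^*\le z\}$, $\bar J=1\{Y_1^*>r\}$ and $I_j=1\{Y_2^*>q_j\}$. Given also multipliers $(\lambda,\mu_0,\mu_1,\mu_2,\nu,\zeta)$, define two scores:
$$
\begin{aligned}
\psi&=I_1J+I_2\bar J+\lambda(I_1-I_2)(J-\bar J)-\sum_{j=1}^2\mu_j(I_j-1+v_j),\\
\varphi&=\zeta+\nu\{I_0J-\mu_0(I_0-1+v_0)\}.
\end{aligned}
$$
Each score is observable when the cutoffs $q_j$ appearing in it are nonnegative.

Let $k_j(u)=P(V>v_j\mid U=u)$ and $H_j(u)=P(U\le u\mid V=v_j)$, conditionally on $X=x$. The *values at rank $u$* are $z=Q(u|x)$, $r=Q(1-u|x)$, $q_j=q(v_j|x)$, and
$$
\begin{aligned}
&\lambda=\frac{k_2(1-u)}{m(1-u)},\qquad \nu=\frac1{k_0(u)},\qquad \zeta=u-\nu K(u,v_0),\qquad\mu_0=H_0(u),\\
&\mu_1=(1+\lambda)H_1(u)-\lambda\{1-H_1(1-u)\},\\
&\mu_2=(1+\lambda)\{1-H_2(1-u)\}-\lambda H_2(u).
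\end{aligned}\tag{2.9}
$$
Denote the scores at these values by $\psi_u$ and $\varphi_u$. Both have conditional mean $u$.

We estimate the multipliers at rank $u_\tau$ on the block of Step 3. With $h=n^{-1/3}$, let $N_\tau=1\{|Y_1-X'\hat b(\tau)|\le h\}$ and $M_j=1\{0<Y_2-\hat q_j\le h\}$. Set
$$
\hat\Lambda_j(\tau)=\frac{\langle\hat I_jN_\tau\rangle}{\langle\hat BN_\tau\rangle},\qquad
\hat\lambda=\hat\Lambda_2(1-\tau),\qquad
\hat\nu=\frac{1+\hat\Lambda_2(\tau)+\hat\Lambda_2(1-\tau)}{\hat\Lambda_0(\tau)},
$$
and $\hat\zeta=\hat u_\tau-\hat\nu\langle\hat I_0\hat J_\tau\rangle$. Obtain $\hat\mu_j$ from (2.9), estimating $H_j(u_\tau)$ by $\langle M_j\hat J_\tau\rangle/\langle M_j\rangle$.

Let $\hat\varphi(z,\tau)$ be the score $\varphi$ with these multipliers and the cutoffs $z$ and $\hat q_0$. Let $\hat\psi(\tau)$ be the corresponding score $\psi$, with $z=X'\hat b(\tau)$, $r=X'\hat b(1-\tau)$ and $q_j=\hat q_j$.

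**Step 4: Debiasing.** Let $\hat\tau_y(x)$ minimize $|x'\hat b(\tau)-y|$ over $\mathcal T_n$. On a new block, compute the mean $\bar\omega$ of $\hat\omega$ and the empirical law $\hat\Pi_y$ of $\hat\tau_y(X)$. Define
$$
\hat\Gamma_y=\hat\varphi(y,\hat\tau_y(X))+\frac{\hat\omega(X)}{\bar\omega}\int\big\{\hat\psi(\tau)-\hat\varphi(X'\hat b(\tau),\tau)\big\}\,d\hat\Pi_y(\tau). \tag{2.10}
$$
Carry out Steps 1–4 on one half of the sample and evaluate $\hat\Gamma_y$ on the other. Exchange the halves, and let $\hat\theta(y)$ and $\hat\sigma^2(y)$ be the mean and variance of all $n$ values.

*Remark* 2.2. The first term in (2.10) uses only the wages of long-hours workers, so it is available where participation is low. It has a first-order bias because the copula is estimated. The second term measures that bias where participation is high, and cancels it.

# 3 Asymptotic Results

The data are i.i.d., and their law may change with $n$. All bounds below are uniform in $x$ and $n$.

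**Assumption 3.** *The conditional densities of $Y_1^*$ and $Y_2^*$ are bounded. For each compact $\mathcal C\subset(0,1)$:*

*(i) $K$ has bounded continuous derivatives up to order two on $\mathcal C^2$, and $c_x$ is bounded away from zero there;*

*(ii) $Q(\cdot|x)$ and $q(\cdot|x)$ have bounded continuous derivatives of orders one and two on $\mathcal C$, with first derivatives bounded away from zero.*

The Gaussian, Frank and Student copulas, and their finite mixtures, satisfy part (i).

**Assumption 4.** *The linear model (2.2) holds, and each $\beta_0(u)$ and $\gamma_0(v)$ has at most $s$ nonzero entries. The norm $\|X\|_\infty$ is bounded, and the smallest eigenvalue of $E[XX']$ is at least $\kappa>0$. For all $b$ and $k\ge2$, we have $\|X'b\|_{P,k}\lesssim\sqrt k\,\|X'b\|_{P,2}$.*

**Assumption 5.** *We have $x'\gamma_0(\bar v)\ge\varsigma$ for all $x$. For all $b$,*
$$
E\big[(X'b)^21\{X'\gamma_0(a)\ge3\varsigma\}\big]\gtrsim E[(X'b)^2].
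$$

The first part of Assumption 5 says that one high quantile of hours is uncensored, which is the starting condition of the sequential method. The second asks for a nondegenerate subpopulation with participation above $1-a$. The boundary case of Corollary 2.1 is not covered.

Fix a compact $\mathcal U\subset(0,1)$. Choose $\tau_0$ small enough that $\mathcal U\subset[u_{\tau_0},u_{1-\tau_0}]$. Choose the grid so that $q(w_{l-1}|x)-q(w_l|x)\le\varsigma/2$. Assumption 3 allows both choices to be independent of $n$. Let $A$ be a sufficiently large constant.

**Theorem 3.1** (Convergence rate). *Under Assumptions 1–5, if $\delta_n:=\sqrt{s\log(pn)/n}\to0$, then*
$$
\sup_{u\in\mathcal U}\|\hat\beta(u)-\beta_0(u)\|=O_P(\delta_n).
$$

*Proof.* See Section A.3 in Appendix A. □

This is the rate that Belloni and Chernozhukov (2011) obtain without selection. Inference rests on the next lemma, which does not require linearity.

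**Lemma 3.1** (Orthogonality). *Let Assumptions 1–3 hold, and let $u$ range over a compact subset of $(0,1)$. Suppose the cutoffs and multipliers are within $d$ of their values at rank $u$, and the multipliers are bounded. Then*
$$
\begin{aligned}
&\big|E[\psi\mid X=x]-F(z|x)\big|\lesssim d^2,\\
&\big|E[\varphi\mid X=x]-F(z|x)-\{\zeta+\nu K(u,v_0)-u\}\big|\lesssim d^2,\\
&E\big[(\psi-\psi_u)^2+(\varphi-\varphi_u)^2\mid X=x\big]\lesssim d .
\end{aligned}
$$

*Proof.* See Section B.1 in Appendix B. □

Let $\omega(x)=\varpi(x'\gamma_0(a))$, and let $\Pi_y$ be the law of $F(y|X)$. Define
$$
\Gamma_y=\varphi_{F(y|X)}+\frac{\omega(X)}{E\omega(X)}\int(\psi_u-\varphi_u)\,d\Pi_y(u),
$$
which has mean $\theta(y)$.

**Theorem 3.2** (Root-$n$ inference). *Let Assumptions 1–5 hold, with $s\log(pn)\log n=o(\sqrt n)$. Let $\mathcal Y$ be a fixed compact interval such that $F(y|x)\in\mathcal U$ for all $x$ and all $y\in\mathcal Y$.*

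*(i) For any nonrandom $\mathcal Y_n\subset\mathcal Y$ with at most $n+1$ points,*
$$
\max_{y\in\mathcal Y_n}|\hat\theta(y)-\mathbb E_n\Gamma_y|=o_P(n^{-1/2}).
$$

*(ii) For each $y\in\mathcal Y$,*
$$
\sqrt n\{\hat\theta(y)-\theta(y)\}/\hat\sigma(y)\to^dN(0,1).
$$

*(iii) Let $\xi=\theta^{-1}(\alpha)$ lie in $\mathcal Y$ and stay away from its endpoints. Let $\hat\xi$ be the first point of the equally spaced $(n+1)$-point grid on $\mathcal Y$ at which $\hat\theta\ge\alpha$. Then*
$$
\hat\xi-\xi=-\mathbb E_n(\Gamma_\xi-\alpha)/\theta'(\xi)+o_P(n^{-1/2}).
$$

*Proof.* See Section A.4 in Appendix A. □

The theorem holds along every sequence of laws satisfying the assumptions, so the confidence intervals from (ii) are uniformly valid. Part (iii) gives asymptotic normality of selection-corrected quantiles and of differences between them.

The last result allows nonlinear equations and a covariate-dependent copula. Let $\mathcal M_a$ be the set of structures (2.1) with continuous strictly increasing quantile functions, positive copula densities and $\pi(X)\le a$ that satisfy (2.5) given $X$.

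**Theorem 3.3** (General learners and efficiency). *Let Assumptions 1–3 hold, with $\sup_x\pi(x)<a$ and $F(y|X)\in\mathcal U$. Put $\psi^\circ=\psi_{F(y|X)}$.*

*(i) Suppose the functions $(r,q_1,q_2,\lambda,\mu_1,\mu_2)$ of $x$ in $\psi^\circ$ are estimated with $L^2(P)$ error $o_P(n^{-1/4})$, with $\hat q_j\ge0$ and uniformly bounded multipliers. Then the cross-fitted average of $\psi$ with $z=y$ equals $\mathbb E_n\psi^\circ+o_P(n^{-1/2})$.*

*(ii) Fix the law of the data, and suppose that $\pi(X)>0$ and each $c_x$ is continuously differentiable. Suppose also that, for each compact $\mathcal C\subset(0,1)$,*
$$
E\big[(\partial_u\log c_X)^21\{U\in\mathcal C\}+(\partial_v\log c_X)^21\{V\in\mathcal C\}\big]<\infty .
$$
*Then $\psi^\circ-\theta(y)$ is the efficient influence function for $\theta(y)$ in $\mathcal M_a$.*

*Proof.* See Section A.5 in Appendix A. □

We do not claim efficiency under the full force of Assumption 2, which supplies further restrictions.

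# Conclusions

For continuous outcomes under censored selection, radial symmetry can replace a parametric copula exactly when participation reaches one half. In the sparse linear model, participation above one half is needed only on a subpopulation. Under the conditions of Section 3, the latent distribution of the whole population is then estimable at the root-$n$ rate away from its tails. The efficiency bound under full radial symmetry, and estimation at the threshold itself, remain open.

# Appendix A Proofs of Theorems

### A.1 Proof of Theorem 2.2

By Assumption 1 and Scheffé's lemma, the maps $u\mapsto c(u,\cdot)$ and $v\mapsto c(\cdot,v)$ are continuous in $L^1$. Hence $\partial_uK$ and $\partial_vK$ are continuous on $(0,1)^2$.

**Part (i).** Since $c>0$, the data reveal the points where $F$ equals $0$ or $1$. Consider any other $y$. If $0\in\mathcal V$, then $F=S(\cdot,0)$. If $a,1-a\in\mathcal V$ with $0<a<1/2$, then (2.3) and (2.4) involve only $S(\cdot,a)$ and $S(\cdot,1-a)$, and they determine $F(y)$.

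Now suppose that points $t_j\in\mathcal V\setminus\{1/2\}$ converge to $1/2$. Then $1/2\in\mathcal V$, and the data determine
$$
M(y)=\lim_j\frac{S(y,1/2)-S(y,t_j)}{t_j-1/2}=\int_0^{F(y)}c(u,1/2)\,du .
$$
The density $c(\cdot,1/2)$ is positive and symmetric. The solution of $M(r)=1-M(y)$ therefore satisfies $F(r)=1-F(y)$. Assumption 2 now gives
$$
F(y)=S(y,1/2)+1/2-S(r,1/2).
$$

**A reduction for parts (ii) and (iii).** Let $\phi$ be an increasing homeomorphism of $[0,1]$ with a positive continuous derivative on $(0,1)$. Put $c_\phi(u,v)=\phi'(u)c(\phi(u),v)$, so that $\int_0^1 c_\phi(u,v)\,du=1$. Suppose that $\tilde c$ satisfies Assumptions 1 and 2, and that
$$
\int_v^1\tilde c(u,v')\,dv'=\int_v^1c_\phi(u,v')\,dv'\qquad\text{for all }u\text{ and all }v\in\mathcal V. \tag{A.1}
$$
Integration over $u$ gives $\tilde K(u,v)=K(\phi(u),v)$ for $v\in\mathcal V$. The pair $(Q\circ\phi,\tilde c)$ therefore generates the same data as $(Q,c)$. Its latent distribution function is $\tilde F=\phi^{-1}\circ F$.

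**Part (ii).** If (2.7) fails, the set $\mathcal V_0=\mathcal V\setminus\{1/2\}$ is compact and disjoint from $1-\mathcal V_0$. Take a smooth $\chi_0:[0,1]\to[0,1]$ that equals one near $\mathcal V_0$ and zero near $1-\mathcal V_0$. Set $\chi(v)=\{\chi_0(v)+1-\chi_0(1-v)\}/2$. Then $\chi(v)+\chi(1-v)=1$, and $\chi=1$ near $\mathcal V_0$, which contains $1$.

Fix $u_0\in(0,1)$. Choose $g\in C_c^\infty(0,1)$ with $g(u)=g(1-u)$ and $g(u_0)\ne0$. For small $t\neq0$, define $\phi$ by
$$
K(\phi(u),1/2)=K(u,1/2)+tg(u).
$$
Then $\phi(u_0)\ne u_0$. The map $\phi$ is the identity off the support of $g$, and it tends to the identity in $C^1$ as $t\to0$. Put
$$
\Delta(u,v)=\int_v^1(c_\phi-c)(u,v')\,dv'=\partial_u\{K(\phi(u),v)-K(u,v)\},
$$
$$
R(u,v)=\chi(v)\Delta(u,v)-\chi(1-v)\Delta(1-u,1-v).
$$
Define $\tilde c=c-\partial_vR$. Using Assumption 2 and $\chi'(v)=\chi'(1-v)$, we obtain
$$
\tilde c(u,v)=\chi(v)c_\phi(u,v)+\chi(1-v)c_\phi(1-u,1-v)-\chi'(v)\{\Delta(u,v)+\Delta(1-u,1-v)\}.
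$$

This function is continuous and radially symmetric. Its last term is supported in a fixed compact subset of $(0,1)^2$, on which $\Delta\to0$ and $c_\phi\to c$ uniformly. Hence $\tilde c>0$ for small $t$. All its sections integrate to one, because $\int_0^1\Delta(u,v)\,du=0$ and $R(u,0)=R(u,1)=0$.

Condition (A.1) says that $R=\Delta$ for $v\in\mathcal V$. This holds on $\mathcal V_0$ by the choice of $\chi$. It also holds at $v=1/2$, because $\chi(1/2)=1/2$ and
$$
\Delta(u,1/2)=tg'(u)=-\Delta(1-u,1/2).
$$
Thus $Q(u_0)$ is not identified. Taking $u_0=F(y)$ shows that $F(y)$ is not identified either.

**Part (iii).** Every compatible value of $F(y)$ lies in the stated open interval, because copula densities are positive. We show that each point of the interval is attained.

Take $0<\varepsilon<\pi-1/2$ and a continuous $\chi:[0,1]\to[0,1]$ that equals one on $[\pi,1]$ and zero on $[0,\pi-\varepsilon]$. Put
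$$
\eta=\int_0^1\chi<\tfrac12,\qquad \sigma(u)=\int_0^1\chi(v)c(u,v)\,dv,\qquad H=\int_0^{F(y)}\sigma\in(0,\eta).
$$
Let $\mathcal S$ be the convex set of positive continuous functions $\tilde\sigma$ satisfying $\int\tilde\sigma=\eta$ and $\tilde\sigma(u)+\tilde\sigma(1-u)<1$. For $\tilde\sigma\in\mathcal S$, define $\phi$ by $\int_0^{\phi(u)}\sigma=\int_0^u\tilde\sigma$. Then $\int\chi(v)c_\phi(u,v)\,dv=\tilde\sigma(u)$. Set
$$
\begin{aligned}
\tilde c(u,v)={}&\chi(v)c_\phi(u,v)+\chi(1-v)c_\phi(1-u,1-v)\\
&+\{1-\chi(v)-\chi(1-v)\}\frac{1-\tilde\sigma(u)-\tilde\sigma(1-u)}{1-2\eta}.
\end{aligned}
$$
This function is positive, continuous and radially symmetric, and all its sections integrate to one. It equals $c_\phi$ for $v\ge\pi$, so (A.1) holds. The resulting value $\tilde u=\tilde F(y)$ is the solution of $\int_0^{\tilde u}\tilde\sigma=H$.

The $L^1$ closure of $\mathcal S$ contains $1_{[0,\eta]}$ and $1_{[1-\eta,1]}$. To see this, replace the jump by a short centred linear ramp and mix with the constant $\eta$. For any $\tilde u\in(H,H+1-\eta)$, the integrals of these two indicators over $[0,\tilde u]$ satisfy
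$$
\min\{\tilde u,\eta\}>H>(\tilde u-1+\eta)_+ .
$$
By convexity, some $\tilde\sigma\in\mathcal S$ has $\int_0^{\tilde u}\tilde\sigma=H$. Finally, $H\to S(y,\pi)$ and $1-\eta\to\pi$ as $\varepsilon\to0$. □

### A.2 Proofs of Corollaries 2.1 and 2.2

**Corollary 2.1.** Let $\underline\pi=\operatorname{ess\,inf}\pi(X)$, which is less than one. If $\underline\pi>1/2$, apply the construction in part (ii) to $\mathcal V=[\underline\pi,1]$. The linear structure $(\beta_0\circ\phi,\gamma_0,\tilde c)$ generates the same data, and $\beta_0(\phi(u_0))\ne\beta_0(u_0)$.

Suppose instead that $\underline\pi\le1/2$, and take two observationally equivalent linear structures. Restrict $x$ to the set of probability one on which their conditional laws of the data agree. Fix $x_0$ with $\pi(x_0)<1$, and fix $v\in(\underline\pi,1)$. Choose $x$ with $\pi(x)<v$, and choose $v^*<1$ above both $\pi(x)$ and $\pi(x_0)$.

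For $y_0$ with $0<F(y_0|x_0)<1$, solve the observable equation $S(y,v^*|x)=S(y_0,v^*|x_0)$ for $y$. The copula does not depend on $x$, so $F(y|x)=F(y_0|x_0)$ in each structure. Hence $S(y_0,v|x_0)=S(y,v|x)$, and the right side is observed.

By continuity, the two structures have the same $S(\cdot,v|x_0)$ for all $v\in[\underline\pi,1]$. This design satisfies (2.7), so they have the same $x_0'\beta_0(\cdot)$. Nonsingularity of $E[DXX']$ then determines $\beta_0$.

**Corollary 2.2.** The data are equivalent to the law of $(D,Z)$, the design $(1-\mathcal P)\cup\{1\}$ for $(Y(1),V)$, and the design $\mathcal P\cup\{1\}$ for $(Y(0),1-V)$. Since $\mathcal P\subset(0,1)$, each design satisfies (2.7) exactly when $\mathcal P$ does. Theorem 2.2 gives the result. For the converse direction, join the two alternative pairs by making the potential outcomes independent given $V$. □

### A.3 Proof of Theorem 3.1

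We use the following lemma, which allows the estimation sample to be slightly misclassified. It is proved in Section B.2.

**Lemma A.1.** *Let $(Y,W,X)$ be i.i.d., with $W\in[0,1]$ and $X$ as in Assumption 4, and let $\delta_n\to0$. Let $b_0$ have at most $s$ nonzero entries, and put*
$$
G(t|x)=E[W(1\{Y\le x'b_0+t\}-\tau)\mid X=x].
$$
*Suppose that:*

*(a) $\|G(0|X)\|_{P,2}\lesssim\delta_n$;*

*(b) for some set $\mathcal G$ and constant $t_0>0$, we have $E[(X'b)^21_{\mathcal G}(X)]\gtrsim E[(X'b)^2]$ for all $b$, and $|G(t|x)-G(0|x)|\gtrsim|t|$ for $x\in\mathcal G$ and $|t|\le t_0$.*

*Then, for large $n$, with probability at least $1-n^{-2}$,*
$$
\|X'(\mathrm{QR}(Y,W,\tau)-b_0)\|_{P,2}\lesssim\delta_n .
$$

Let $\mathcal G_0=\{x:q(a|x)\ge3\varsigma\}$. For any event $\mathcal E$, Assumption 4 and the Cauchy–Schwarz inequality give
$$
E[(X'b)^21_{\mathcal E}]\lesssim P(\mathcal E)^{1/2}E[(X'b)^2].
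$$
By Assumption 5, it follows that $P(X\in\mathcal G_0)\gtrsim1$. It also follows that the first inequality in (b) survives the removal from $\mathcal G_0$ of any set of probability $o(1)$. In each step below we condition on the earlier blocks, on the event that the earlier bounds hold.

**Step 1.** At $w_0$, Assumption 5 gives $G(0|x)=0$. Condition (b) holds on the whole support by Assumption 3.

For $l\ge1$, let $e(x)=x'\{\hat\gamma(w_{l-1})-\gamma_0(w_{l-1})\}$. By induction, $\|e\|_{P,2}\lesssim\delta_n$. We have $G(0|x)=0$ unless $W>0$ and $q(w_l|x)<0$. In that case $x'\hat\gamma(w_{l-1})>\varsigma$ and $q(w_{l-1}|x)\le\varsigma/2$, so $|e(x)|\ge\varsigma/2$. Thus $|G(0|x)|\le2|e(x)|/\varsigma$, which gives (a).

On $\mathcal G_0\cap\{|e|\le\varsigma\}$, we have $W=1$ and $q(w_l|x)\ge3\varsigma$. This gives (b). Since $L$ is fixed, we conclude that
$$
e_q:=\max_j|\hat q_j-q(v_j|X)|\quad\text{satisfies}\quad\|e_q\|_{P,2}\lesssim\delta_n .
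$$
In particular, $E\hat\omega\gtrsim1$.

**Step 2.** We always have $\hat q_0\ge0$, and $\hat q_2\ge\hat q_1>0$ wherever $\hat\omega>0$. Every term that involves the $\hat I_j$ is therefore unchanged if $(Y_1,Y_2)$ is replaced by $(Y_1^*,Y_2^*)$. We make this replacement from now on. Bounded densities then give
$$
P(\hat I_j\ne1\{V>v_j\}\mid X)\lesssim e_q .
$$

With the true indicator $B$ in place of $\hat B$, we would have $G(0|x)=0$ at $b_0(\tau)$. Hence $|G(0|x)|\lesssim e_q(x)$, which gives (a).

Take $\mathcal G=\mathcal G_0\cap\{e_q\le\varepsilon\}$ for a small constant $\varepsilon$. On this set, $\hat\omega=1$ and $\hat B\ge1\{|V-1/2|\le(1-2a)/4\}$. Since $m\le1$, the points $u_\tau$ lie in a fixed compact subset of $(0,1)$. Assumption 3 therefore gives (b), uniformly in $\tau$. A union bound yields
$$
\max_{\tau\in\mathcal T_n}\|X'\{\hat b(\tau)-b_0(\tau)\}\|_{P,2}\lesssim\delta_n \tag{A.2}
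$$
with probability tending to one.

**Step 3.** By (2.8), (A.2) and bounded densities,
$$
E[\hat\omega\hat I_2(\hat J_\tau+1-\hat J_{1-\tau})]=\{u_\tau-(1-2a)\tau\}E\hat\omega+O(\delta_n).
$$
Hoeffding's inequality and a union bound give $\max_\tau|\hat u_\tau-u_\tau|\lesssim\delta_n$ with probability tending to one.

The map $\tau\mapsto u_\tau$ is bi-Lipschitz, so the index chosen for $u\in\mathcal U$ satisfies $|u_\tau-u|\lesssim\delta_n$. Assumption 3 then gives $|x'\{b_0(\tau)-\beta_0(u)\}|\lesssim\delta_n$ for all $x$. Combining this with (A.2) and the eigenvalue bound proves the theorem. □

### A.4 Proof of Theorem 3.2

Put $\epsilon_n=(\delta_n+n^{-1/3})\sqrt{\log n}$, so that $\epsilon_n=o(n^{-1/4})$. Consider one training half. All bounds below hold with probability tending to one, uniformly over $\tau\in\mathcal T_n$ and $y\in\mathcal Y_n$.

**Nuisance estimates.** Let
$$
e(x)=e_q(x)+\max_\tau|x'\{\hat b(\tau)-b_0(\tau)\}|.
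$$
By (A.2) and the moment bound in Assumption 4 with $k=\log n$, we have $\|e\|_{P,2}\lesssim\epsilon_n$.

Let $f$ and $f_2$ be the conditional densities of $Y_1^*$ and $Y_2^*$. By Assumption 3,
$$
\begin{aligned}
(2h)^{-1}E[\hat I_jN_\tau\mid X=x]&=f(Q(u_\tau|x)|x)\,k_j(u_\tau)+O(h+e(x)),\\
h^{-1}E[M_j\hat J_\tau\mid X=x]&=f_2(q(v_j|x)|x)\,H_j(u_\tau)+O(h+e(x)).
\end{aligned}
$$
Indeed, each left side is a local average of a function that is bounded everywhere and Lipschitz near the true cutoffs. The same expansions hold for $\hat BN_\tau$ and $M_j$, with $m(u_\tau)$ and $1$ as the last factors.

After averaging with the weight $\hat\omega$, the density factors are bounded away from zero and cancel in the ratios. Bernstein's inequality bounds the sampling errors by a constant times $\sqrt{\log n/(nh)}\le\epsilon_n$. Thus $\hat\Lambda_j(\tau)$ is within $O(\epsilon_n)$ of $k_j(u_\tau)/m(u_\tau)$, and the estimate of $H_j(u_\tau)$ has error $O(\epsilon_n)$. As in Step 3 above, $\langle\hat I_0\hat J_\tau\rangle=K(u_\tau,v_0)+O(\delta_n)$. Using (2.6) for $\hat\nu$, we conclude that all multipliers are bounded and within $O(\epsilon_n)$ of their values at rank $u_\tau$.

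By the definition of $\hat\tau_y$, we have $|x'b_0(\hat\tau_y(x))-y|\lesssim e(x)+1/n$. Hence also
$$
|u_{\hat\tau_y(x)}-F(y|x)|\lesssim e(x)+1/n. \tag{A.3}
$$
Lemma 3.1 therefore applies to every score in (2.10), with $d\lesssim e(x)+\epsilon_n$.

**Bias.** Put
$$
\Delta(\tau)=\hat\zeta(\tau)+\hat\nu(\tau)K(u_\tau,v_0)-u_\tau .
$$
This quantity is $O(\epsilon_n)$ and does not depend on $x$. By Lemma 3.1, the first term of (2.10) has conditional mean $F(y|x)+\Delta(\hat\tau_y(x))+O(d^2)$. The integrand in the second term has conditional mean $-\Delta(\tau)+O(d^2)$. Hence
$$
E\hat\Gamma_y-\theta(y)=E\Delta(\hat\tau_y(X))-\frac{E\hat\omega}{\bar\omega}\int\Delta\,d\hat\Pi_y+O(\epsilon_n^2).
$$
The block of Step 4 is independent of $(\Delta,\hat\tau_y,\hat\omega)$. By Hoeffding's inequality, the right side is $O(\epsilon_n\sqrt{\log n/n}+\epsilon_n^2)=o(n^{-1/2})$.

**Sampling error.** The values at rank $u$ are Lipschitz in $u$ on compact sets. Lemma 3.1 thus gives
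$$
E[(\psi_u-\psi_{u'})^2+(\varphi_u-\varphi_{u'})^2\mid X]\lesssim|u-u'|. \tag{A.4}
$$
Let $\Pi$ and $\Pi'$ be two laws on such a compact set. Coupling them and applying Jensen's inequality gives
$$
E\Big[\Big\{\int(\psi_u-\varphi_u)\,d(\Pi-\Pi')\Big\}^2\Big]\lesssim W_1(\Pi,\Pi'),
$$
where $W_1$ is the Wasserstein distance.

By (A.3) and the Dvoretzky–Kiefer–Wolfowitz inequality, the image of $\hat\Pi_y$ under $\tau\mapsto u_\tau$ is within $O(\epsilon_n)$ of $\Pi_y$ in $W_1$. We also have $\|\hat\omega/\bar\omega-\omega/E\omega\|_{P,2}\lesssim\epsilon_n$. Together with (A.3), (A.4) and the last bound of Lemma 3.1, these facts give
$$
E(\hat\Gamma_y-\Gamma_y)^2\lesssim\epsilon_n. \tag{A.5}
$$
The scores are bounded. On the evaluation half, Bernstein's inequality therefore yields
$$
\max_{y\in\mathcal Y_n}|(\mathbb E_n-E)(\hat\Gamma_y-\Gamma_y)|\lesssim\sqrt{\frac{\epsilon_n\log n}{n}}+\frac{\log n}{n}=o(n^{-1/2}).
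$$
Averaging the two halves proves (i).

**Normality.** Choose $\varepsilon>0$ with $\mathcal U\subset[\varepsilon,1-\varepsilon]$. In the middle group, $I_0=I_2=0$ and $I_1=1$. There $\varphi_u$ is nonrandom, and $\psi_u$ is a constant plus
$$
(1+\lambda)1\{U\le u\}-\lambda1\{U>1-u\}.
$$
For $X\in\mathcal G_0$, the values of $\Gamma_y$ on $\{B=1,U<\varepsilon\}$ and on $\{B=1,U>1-\varepsilon\}$ therefore differ by at least one. Both events have conditional probability bounded away from zero, so $\mathrm{Var}(\Gamma_y)\gtrsim1$. By (A.5), $\hat\sigma^2(y)-\mathrm{Var}(\Gamma_y)=o_P(1)$. The Lindeberg theorem now gives (ii).

**Quantiles.** The density $\theta'$ is Lipschitz and bounded away from zero on $\mathcal Y$. By (i) and Hoeffding's inequality, $\hat\theta-\theta=O_P(\sqrt{\log n/n})$ uniformly on the grid. Hence $\hat\theta(y)-\alpha$ has the sign of $y-\xi$ at all grid points with $|y-\xi|>n^{-1/3}$.

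By (A.4) and the coupling bound, $E(\Gamma_y-\Gamma_\xi)^2\lesssim|y-\xi|$. Bernstein's inequality and (i) then give, uniformly over the remaining grid points,
$$
\hat\theta(y)-\alpha=\theta'(\xi)(y-\xi)+\mathbb E_n(\Gamma_\xi-\alpha)+o_P(n^{-1/2}).
$$
The mesh of the grid is $O(1/n)$, so (iii) follows. □

### A.5 Proof of Theorem 3.3

**Part (i).** Condition on the training sample, and let $d(x)$ be the largest nuisance error at $x$. By Lemma 3.1, the estimated score has bias $O(Ed^2)=o_P(n^{-1/2})$. Its mean squared distance from $\psi^\circ$ is $O(Ed)=o_P(1)$. Chebyshev's inequality gives the expansion.

**Part (ii).** We construct paths in $\mathcal M_a$ whose observed-data scores form a dense linear subspace of the mean-zero square-integrable functions. We also show that $\psi^\circ-\theta(y)$ is a gradient along them. These two facts give the claim (van der Vaart (1998), Section 25.3).

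Let $\iota(X)$ denote a bounded function, and let $g\in C_c^1(0,1)$. Consider four kinds of perturbation.

1. Multiply the law of $X$ by $1+t\iota(X)$, where $E\iota(X)=0$.
2. Multiply $c_x$ by $1+t\ell$, where $\ell(x,u,v)$ is bounded, has conditional mean zero given $X$, and satisfies, for all $u$,
$$
\int_a^{1-a}(\ell c_x)(u,v)\,dv=0,\qquad \int_0^a(\ell c_x)(u,v)\,dv=\int_{1-a}^1(\ell c_x)(1-u,v)\,dv .
$$
3. Replace $U$ by $U+t\iota(X)g(U)$ in the outcome equation.
4. Replace $V$ by $V+t\iota(X)g(V)$ in the hours equation.

The second perturbation preserves the three group probabilities and the symmetry of the law of $U$. It therefore preserves (2.5) after the ranks are renormalized. The last two leave the copula unchanged. All four remain in $\mathcal M_a$ for small $t$.

Their latent scores are $\iota$, $\ell$, $-\iota\,\partial_u(gc_x)/c_x$ and $-\iota\,\partial_v(gc_x)/c_x$. The information condition makes the paths differentiable in quadratic mean. They can be applied together, and their scores then add. Observed-data scores are conditional expectations of latent scores.

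*The gradient.* Along such a path, $\psi^\circ-1\{Y_1^*\le y\}$ equals $\psi-J$ in the original variables, with cutoffs shifted by $O(t)$. By Lemma 3.1, its conditional mean under $c_x$ is $O(t^2)$. The second perturbation adds $tE[\ell(\psi^\circ-J)\mid X]+O(t^2)$, and this expectation vanishes by the restrictions on $\ell$. Hence $E_t\psi^\circ-\theta_t(y)=O(t^2)$. Since $\psi^\circ$ is bounded, $\psi^\circ-\theta(y)$ is a gradient.

*Density.* Let $\Upsilon$ be a square-integrable function of the observed data that is orthogonal to all the scores. Because $\iota$ is arbitrary, we may argue conditionally on $X$, using a countable dense family of functions $g$.

Take $\ell=\ell_1-E[\ell_1\mid X,U,\text{group}]$ with $\ell_1$ bounded. This shows that $\Upsilon$ depends only on $X$, $U$ and the group. Write $\Upsilon_{\rm bot}$, $\Upsilon_{\rm mid}$ and $\Upsilon_{\rm top}$ for its three branches. On $\{D=0\}$ only $X$ is observed, and this event has positive probability given any $U$. Hence $\Upsilon_{\rm bot}$ is constant in $u$.

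Next take $\ell=\iota g'(u)/k_2(u)$ on the top group, its mirror image on the bottom group, and zero on the middle group. Then $\int\Upsilon_{\rm top}\,g'=0$ for all $g$, so $\Upsilon_{\rm top}$ is constant.

The third perturbation now gives $\int\Upsilon_{\rm mid}\,(gm)'=0$ for all $g$. Since $m$ is positive and continuously differentiable, $\Upsilon_{\rm mid}$ is constant. The fourth gives
$$
g(a)(\Upsilon_{\rm bot}-\Upsilon_{\rm mid})+g(1-a)(\Upsilon_{\rm mid}-\Upsilon_{\rm top})=0,
$$
so the three constants agree. Thus $\Upsilon$ is a function of $X$ alone, and the first perturbation shows that it is constant. □

# Appendix B Proofs of Lemmas

### B.1 Proof of Lemma 3.1

Condition on $X=x$, and let $F_2$ be the distribution function of $Y_2^*$. Then
$$
EI_j=1-F_2(q_j),\qquad E[I_jJ]=K(F(z),F_2(q_j)),\qquad E[I_j\bar J]=EI_j-K(F(r),F_2(q_j)).
$$
Regard the two expressions inside the absolute values as functions of the cutoffs and multipliers. They are bounded. By Assumption 3, they have bounded second derivatives within a fixed distance of the values at rank $u$. They vanish at those values, by (2.5), (2.6) and (2.9). It therefore suffices to show that their gradients vanish there.

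The derivatives with respect to the multipliers are linear combinations of
$$
E[B(J-\bar J)],\qquad EI_j-1+v_j,\qquad E[I_0J]-K(u,v_0),
$$
all of which are zero. For $\psi$, the derivatives with respect to the cutoffs are
$$
\begin{aligned}
\partial_z&:\quad f(z)\{k_1(u)+\lambda m(u)-1\},\\
\partial_r&:\quad f(r)\{\lambda m(1-u)-k_2(1-u)\},\\
\partial_{q_1}&:\quad -f_2(q_1)\,E[(1+\lambda)J-\lambda\bar J-\mu_1\mid V=v_1],\\
\partial_{q_2}&:\quad -f_2(q_2)\,E[(1+\lambda)\bar J-\lambda J-\mu_2\mid V=v_2].
\end{aligned}
$$
The first is zero because $k_1(u)=1-k_2(1-u)$ and $m(u)=m(1-u)$. The others are zero by (2.9). For $\varphi$, the derivatives are $f(z)\{\nu k_0(u)-1\}$ and $-\nu f_2(q_0)\{H_0(u)-\mu_0\}$, which are also zero.

For the last bound, note that moving a cutoff by $d$ changes its indicator with probability $O(d)$, because the densities are bounded. The scores are bounded and Lipschitz in the multipliers. □

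### B.2 Proof of Lemma A.1

We use a convexity argument of the kind in van de Geer (2008). Let $\ell_n=\sqrt{\log(pn)/n}$, so that $\delta_n=\sqrt s\,\ell_n$. Define
$$
\mathcal L_n(b)=\mathbb E_n\big[W\{\rho_\tau(Y-X'b_0-X'b)-\rho_\tau(Y-X'b_0)\}\big],\qquad \mathcal L(b)=E\mathcal L_n(b).
$$

**Expectation.** We have $\mathcal L(b)=E\int_0^{X'b}G(t|X)\,dt$, and $G(\cdot|x)$ is nondecreasing. Moreover,
$$
E[(X'b)^21\{|X'b|>t_0\}]\le E[(X'b)^4]/t_0^2\lesssim\|X'b\|_{P,2}^4 .
$$
Conditions (a) and (b) therefore give constants $C_1,C_2>0$ such that
$$
\mathcal L(b)\ge C_1\|X'b\|_{P,2}^2-C_2\delta_n\|X'b\|_{P,2}
$$
whenever $\|X'b\|_{P,2}$ is below a fixed constant.

**Empirical error.** Each summand of $\mathcal L_n$ is 1-Lipschitz in $X'b$ and vanishes at $b=0$. Symmetrization and the contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12) give
$$
E\sup_{\|b\|_1\le\varrho}|\mathcal L_n-\mathcal L|\le4\varrho\,E\|\mathbb E_n[\varepsilon X]\|_\infty\lesssim\varrho\,\ell_n,
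$$
where the $\varepsilon_i$ are independent random signs. By the bounded differences inequality, for each fixed $\varrho$ the supremum is at most $A_0\varrho\,\ell_n$ with probability at least $1-n^{-2}$. Here $A_0$ depends only on the bound for $\|X\|_\infty$ and on the block proportions. Take $A>2A_0$.

**Penalty.** Let $C_3=4/\sqrt\kappa$, and consider the sphere
$$
\max\Big\{\|X'b\|_{P,2},\ \frac{\|b\|_1}{C_3\sqrt s}\Big\}=R\delta_n .
$$
On this sphere the empirical error is at most $A_0C_3R\delta_n^2$. The entries of $b$ on the support of $b_0$ have $\ell_1$ norm at most $\sqrt{s/\kappa}\,R\delta_n$. The change in the penalty from $b_0$ to $b_0+b$ is therefore at least
$$
A\ell_n\|b\|_1-AC_3R\delta_n^2/2 .
$$

If the first entry attains the maximum, the change in the penalized criterion is at least
$$
\delta_n^2\{C_1R^2-(C_2+A_0C_3+AC_3/2)R\}.
$$
If the second entry attains it, the change is at least
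$$
\delta_n^2\{(A/2-A_0)C_3R-C_2^2/(4C_1)\}.
$$
Both are positive for a large constant $R$. By convexity, every minimizer $\hat b$ has $\hat b-b_0$ inside the sphere. Hence $\|X'(\hat b-b_0)\|_{P,2}\le R\delta_n$. □
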